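\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp bounds and exact rates for perturbed signal subspaces of long signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of Singular Spectrum Analysis and related methods depends on the largest principal angle between the signal subspace and its perturbed version. Nekrutkin (2010) bounded this angle from above by means of a perturbation series. We replace his bound by a two-sided inequality with best possible constants, valid under a weaker condition. Its upper half is a relative form of the Davis--Kahan $\tan2\theta$ theorem. For an oscillating signal of length $N$ in stationary noise, we then find the exact order of the angle whenever both dimensions of the trajectory matrix tend to infinity. We also obtain limit distributions and a law of the iterated logarithm. The best order is $N^{-3/4}$, and it is attained exactly for windows of order $\sqrt N$.
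\end{abstract}

\section{Introduction}

Singular Spectrum Analysis, MUSIC and ESPRIT share their first step (see \cite{GNZ,Gol}). A signal $x_0,\dots,x_{N-1}$ is arranged into an $L\times K$ Hankel matrix $\bb H$, where $L+K=N+1$ and $L$ is called the window. If $d=\operatorname{rank}\bb H<\min(L,K)$, the column space $\mathbb U_0^\perp$ of $\bb H$ is the \emph{signal subspace}. Only $\bb H(\delta)=\bb H+\delta\bb E$ is observed, where $\bb E$ is built in the same way from a noise series $e_n$. The signal subspace is estimated by the span $\mathbb U_0^\perp(\delta)$ of the $d$ leading left singular vectors of $\bb H(\delta)$. The orthogonal projectors onto the two spaces satisfy
\[
\|\bb P_0^\perp(\delta)-\bb P_0^\perp\|=\sin\theta ,
\]
where $\|\cdot\|$ is the spectral norm and $\theta$ is the largest principal angle.

Put $\bb A=\bb H\bb H\T$, $\bb A(\delta)=\bb H(\delta)\bb H(\delta)\T=\bb A+\bb B(\delta)$ and $\bb P_0=\bb I-\bb P_0^\perp$. Let $\bb S_0$ be the pseudoinverse of $\bb A$, let $\mu_{\min}$ be the least positive eigenvalue of $\bb A$, and write
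\[
\eta=\|\bb S_0\bb B(\delta)\bb P_0\|,\qquad \beta=\|\bb B(\delta)\|/\mu_{\min}.
\]
The basic inequality of Nekrutkin \cite[Theorem 2.3]{Nek} is
\begin{equation}\label{eq:old}
\sin\theta\le\frac{4e^{1/6}}{\sqrt\pi}\,\frac{\eta}{1-4\beta}\qquad\text{for }\beta<1/4 .
\end{equation}
The constant is about $2.67$. For oscillating signals, \cite{Nek} deduces from it the almost sure (a.s.) rate $\sqrt{\ln N/N}$ when $L$ is proportional to $N$. For fixed $L$, white noise and small $\delta$, the rate obtained there is $\sqrt{\ln\ln N/N}$.

Other general bounds for $\theta$ are due to Davis and Kahan \cite{DK}, Wedin \cite{Wed}, and Cai and Zhang \cite{CZ}. Perturbation series under weighted conditions are studied by Wahl \cite{Wahl}. Closest to our inequality are the relative $\tan2\theta$ theorems of Motovilov and Selin \cite{MS} and of Grubi\v si\'c, Kostrykin, Makarov and Veseli\'c \cite{GKMV}.

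For long noisy signals, the later analyses \cite{Fan,DELZ} also use subspace errors of order $N^{-1/2}$, up to logarithms. (The rate $N^{-3/2}$ of \cite{DELZ} refers to frequencies.) Frequency estimates with a fixed window are treated in \cite{SS}. Golyandina \cite{Gol} studied the dependence of $\theta$ on $L$ by simulation. We know of no earlier determination of the order of $\theta$ for general windows.

We improve \eqref{eq:old} to
\begin{equation}\label{eq:new}
\frac{\eta}{1+2\beta}\le\tan\theta\le\frac12\tan2\theta\le\frac{\eta}{1-2\beta}\qquad\text{for }\beta<1/2 .
\end{equation}
Neither the factor $1/(1-2\beta)$ nor the range of $\beta$ can be improved. Inequality \eqref{eq:new} follows from a stronger result, Theorem \ref{th:main}, which applies even when $\beta$ is arbitrarily large. Since the bounds are two-sided, they lead to exact asymptotics. The next example shows their form.

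\begin{example}\label{ex:intro}
Let $x_n=\gamma\cos(2\pi\omega n+\phi)$ with $\gamma>0$ and $0<\omega<1/2$. Let the $e_n$ be i.i.d.\ with mean $0$, variance $1$ and a finite fourth moment. Fix any $\delta\ne0$ and put $\sigma=2|\delta|/\gamma$.

a) If $L\to\infty$ and $L\le K$, the exact order of $\sin\theta$ in probability is $\sqrt L/N+1/\sqrt{LN}$.

b) If $L/\sqrt N\to\lambda\in(0,\infty)$, then
\begin{equation}\label{eq:cvm}
N^{3/2}\sin^2\theta\Rightarrow\sigma^2\lambda\,\Omega_1+(\sigma^2\lambda+2\sigma^4/\lambda)\,\Omega_2 ,
\end{equation}
where $\Omega_1,\Omega_2$ are independent Cram\'er--von Mises variables and $\Rightarrow$ denotes convergence in distribution.

c) If $L/N\to\alpha\in(0,1/2]$, then a.s.
\[
\limsup_N\sqrt{N/\ln\ln N}\,\sin\theta=\frac{\sigma\sqrt{2\alpha}}{\pi(1-\alpha)} .
\]
\end{example}

Section \ref{sec:det} contains the inequalities for general matrices and compares them with earlier ones. Section \ref{sec:hankel} treats long oscillating signals, and Section \ref{sec:ex} returns to Example \ref{ex:intro}. The proofs are collected in Appendix 1. The facts about stationary series that they use are proved in Appendix 2.

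\section{Two-sided bounds for perturbed signal subspaces}\label{sec:det}

In this section $\bb H$ and $\bb E$ are arbitrary real $L\times K$ matrices with $0<d<\min(L,K)$.

\subsection{The main inequality}

In orthonormal bases of $\mathbb U_0^\perp$ and of its orthogonal complement $\mathbb U_0$, write
\[
\bb A(\delta)=\begin{pmatrix}\bb M&\bb C\T\\ \bb C&\bb D\end{pmatrix},\qquad
\tau=\|\bb C\bb M^{-1}\|,\qquad \kappa=\|\bb D\|\,\|\bb M^{-1}\| ,
\]
assuming that $\bb M$ is invertible. The number $\tau$ is the tangent of the largest angle between $\mathbb U_0^\perp$ and $\bb A(\delta)\mathbb U_0^\perp$.

\begin{theorem}\label{th:main}
1. If $\kappa<1$, then $\mathbb U_0^\perp(\delta)$ is uniquely defined, $\theta<\pi/4$, and
\begin{equation}\label{eq:main}
\tau\sqrt{1-\kappa/4}\ \le\ \tan\theta\ \le\ \frac12\tan2\theta\ \le\ \frac{\tau}{1-\kappa}.
\end{equation}
2. One always has $\tau^2\le\kappa$. For every pair with $\tau^2\le\kappa<1$, the last inequality in \eqref{eq:main} is an equality for some $\bb H$ and $\bb E$. For no $\kappa\in(0,1)$ can the factor $\sqrt{1-\kappa/4}$ be increased.
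\end{theorem}

\begin{corollary}\label{cor}
If $\beta<1/2$, then $\kappa<1$ and \eqref{eq:new} holds. For each $\beta\in(0,1/2)$, the supremum of $\eta^{-1}\sin\theta$ over all $\bb H,\bb E$ with this value of $\beta$ equals $1/(1-2\beta)$. For $\beta=1/2$ the supremum is infinite.
\end{corollary}

\begin{remark}
1. Weyl's inequality shows that $\kappa<1$ whenever $|\delta|\,\|\bb E\|<\sqrt{\mu_{\min}}/2$. This condition does not involve the largest singular value of $\bb H$, whereas $\beta$ may grow with it.

2. The condition $\kappa<1$ cannot be relaxed. For $\kappa\ge1$ and any small $\tau>0$, the matrix $\bb A(\delta)=\left(\begin{smallmatrix}1&\tau\\ \tau&\kappa\end{smallmatrix}\right)$ has $\theta\ge\pi/4$.
\end{remark}

\subsection{Comparison with earlier bounds}

The $\tan2\theta$ theorem of \cite{DK} is the last inequality in \eqref{eq:main} with $\|\bb C\|\,\|\bb M^{-1}\|$ in place of $\tau$. Its relative version for positive matrices \cite[Theorem 4.2]{GKMV} has $\sqrt\kappa\,\|\bb D^{-1/2}\bb C\bb M^{-1/2}\|$ in place of $\tau$. Both quantities are at least $\tau$, so Theorem \ref{th:main} implies both results for $\bb A(\delta)$.

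The general form of these theorems (see \cite{MS} and \cite[Theorem 3.1]{GKMV}) bounds $\tan 2\theta$ by
\[
\inf_\mu\|(\mu\bb I-\bb D)^{-1/2}\bb C(\bb M-\mu\bb I)^{-1/2}\|,
\]
where $\mu$ runs over the gap between the spectra of $\bb D$ and $\bb M$. This still uses only a square root of the weight $\bb M^{-1}$, and the loss can be unbounded.

\begin{example}
Let $\bb H=\operatorname{diag}(s,1,0)$ with $s>1$, and let the only nonzero entry of $\delta\bb E$ be $\epsilon\in(0,1/2)$, in position $(3,1)$. Then $\tan\theta=\tau=\epsilon/s$ and $\kappa=\epsilon^2$. So \eqref{eq:main} gives $\tan\theta$ up to a factor $1+O(\epsilon^2)$, uniformly in $s$. The three $\tan2\theta$ bounds above, Wedin's bound and \cite[Theorem 1]{CZ} all give at best the order $\epsilon$. Inequality \eqref{eq:old} does not apply when $\epsilon s\ge1/4$.
\end{example}

\begin{remark}
The weaker bound $\sin\theta\le\tau/(1-\kappa)$ follows from the Sylvester equation argument that is standard in relative perturbation theory; see, for instance, \cite{Li}. What is new in \eqref{eq:main} is the exact double-angle bound with the full weight $\bb M^{-1}$, together with the best lower constant.
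\end{remark}

\section{Exact rates for large Hankel matrices}\label{sec:hankel}

Let $\bb H=(x_{i+j})$ and $\bb E=(e_{i+j})$, where $0\le i<L$, $0\le j<K$ and $L=L(N)$. The signal is a real oscillating series
\[
x_n=\sum_{k=1}^d a_kz_k^n,\qquad a_k\ne0,\quad |z_k|=1,
\]
with distinct $z_k$. Define $k^*$ by $z_{k^*}=\bar z_k$, so that $a_{k^*}=\bar a_k$. The noise is the real linear series
\[
e_n=\sum_{j\in\mathbb Z}c_j\varepsilon_{n+j},\qquad \sum_j(1+|j|)^{1/2}|c_j|<\infty,
\]
where the $\varepsilon_n$ are i.i.d.\ with $\E\varepsilon_n=0$, $\E\varepsilon_n^2=1$ and $\E\varepsilon_n^4<\infty$. These assumptions cover white and red noise. They are somewhat stronger than those of \cite{Nek}, where independent variables with third moments and $\sum|c_j|<\infty$ are used.

Fix $\delta\ne0$; it need not be small. Put
\[
R(h)=\E e_ne_{n+h},\qquad \hat c(z)=\sum_jc_jz^j,\qquad
f_k=|\hat c(z_k)|^2=\sum_hR(h)z_k^h,\qquad \sigma_k=\frac{|\delta|\sqrt{f_k}}{|a_k|}.
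\]
We assume that $\sigma=\max_k\sigma_k>0$. Set $b=0$ if $R(h)=0$ for all $h\ne0$, and $b=1$ otherwise. If the leading singular subspace of $\bb H(\delta)$ is not unique, any measurable choice may be made.

\subsection{The order of the error}

Define
\[
r_N=\frac{\sqrt{\min(L,K)}}{K}+\frac1{\sqrt{LK}}+\frac b{L^{3/2}} .
\]

\begin{theorem}\label{th:order}
1. If $\min(L,K)\to\infty$, then both $r_N^{-1}\sin\theta$ and $r_N/\sin\theta$ are bounded in probability. In particular, no such window gives $\sin\theta=o_P(N^{-3/4})$, and $\sin\theta=O_P(N^{-3/4})$ if and only if $L\asymp\sqrt N$.

2. If $L\asymp\sqrt N$, then $\sin\theta=O(N^{-3/4}\ln^3N)$ a.s.
\end{theorem}

\begin{remark}
The first term of $r_N$ is linear in the noise. The second comes from the fluctuations of $\bb E\bb E\T$, and the third is the bias caused by correlated noise. All three have order $N^{-3/4}$ when $L\asymp\sqrt N$. The optimality of this window concerns the projector $\bb P_0^\perp(\delta)$. Other tasks, such as reconstruction of the signal, call for other windows \cite{Gol}.
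\end{remark}

\subsection{Limit theorems}

Let $W=(W_1,\dots,W_d)$ be the centered complex Brownian motion determined by
\[
W_{k^*}=\overline{W_k},\qquad \E W_k(s)\overline{W_l(t)}=1_{k=l}\min(s,t).
\]
Let $\widetilde W$ be an independent copy of $W$, and put $Z_k(t)=\overline{\widetilde W_k(t)}+\widetilde W_k(1-t)$. For functions on $[0,1]$ write
\[
|g|_0^2=\int_0^1\Big|g(t)-\int_0^1g\Big|^2dt,\qquad
(\nabla_\alpha w)(t)=\frac{w(\alpha t+1-\alpha)-w(\alpha t)}{1-\alpha}.
\]
Finally, let $u_k=L^{-1/2}(z_k^i)_{0\le i<L}$ and $\bb R=(R(i-j))_{0\le i,j<L}$. Let $\bb J$ be the nonrandom $L\times d$ matrix with columns $\delta^2|a_k|^{-2}L^{-1}\bb P_0\bb Ru_k$. It vanishes when $b=0$.

\begin{theorem}\label{th:law}
1. Let $L\to\infty$ and $L/N\to0$, and put
\[
q_k=\Big|\sigma_k\frac{\sqrt{2L}}N\,W_k+\frac{\sigma_k^2}{\sqrt{LN}}\,Z_k\Big|_0^2 .
\]
Then the L\'evy distance between the distributions of
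\[
r_N^{-2}\sin^2\theta\qquad\text{and}\qquad r_N^{-2}\big\|\operatorname{diag}(q_1,\dots,q_d)+\bb J^*\bb J\big\|
\]
tends to zero.

2. If $L/N\to\alpha\in(0,1)$, then $\sqrt N\sin\theta\Rightarrow\max_k\sigma_k|\nabla_\alpha W_k|_0$.

3. If $L/N\to1$ and $K\to\infty$, then $\sqrt K\sin\theta\to\sigma$ in probability.
\end{theorem}

For proportional windows, the a.s.\ rate $\sqrt{\ln N/N}$ of \cite{Nek} can be replaced by the exact one. Let $\chi(\alpha)$ be the supremum of $|\nabla_\alpha w|_0$ over real absolutely continuous $w$ with $\int_0^1(w')^2\le1$. Put $\nu_k=1$ if $z_k$ is real, and $\nu_k=2$ otherwise.

\begin{theorem}\label{th:lil}
If $L/N\to\alpha\in(0,1)$, then a.s.
\[
\limsup_N\sqrt{\frac N{2\ln\ln N}}\,\sin\theta=\chi(\alpha)\max_k\frac{\sigma_k}{\sqrt{\nu_k}} .
\]
For $\alpha\le1/2$ one has $\chi(\alpha)=\sqrt{2\alpha}/(\pi(1-\alpha))$.
\end{theorem}

\section{Example. One sinusoid in white noise}\label{sec:ex}

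In Example \ref{ex:intro} we have $d=2$, $|a_k|=\gamma/2$, $\nu_k=2$ and $\bb J=\bb 0$. Parts a) and c) are therefore special cases of Theorems \ref{th:order} and \ref{th:lil}.

For part b), note that $q_1=q_2$ and use the basis $\sqrt2\cos\pi nt$, $n\ge1$. Integration by parts shows that $W_1$ and $\widetilde W_1$ have coefficients $\xi_n/(\pi n)$ and $\tilde\xi_n/(\pi n)$, where all $\xi_n,\tilde\xi_n$ are independent standard complex normal variables. The $n$th coefficient of $Z_1$ is then $\big(\overline{\tilde\xi_n}+(-1)^n\tilde\xi_n\big)/(\pi n)$. It is real for even $n$ and imaginary for odd $n$, and its variance is $2/(\pi n)^2$.

A Cram\'er--von Mises variable has the law of $\sum_n\zeta_n^2/(\pi n)^2$ with i.i.d.\ $\zeta_n\sim\mathrm N(0,1)$. Summing the squares of the real and imaginary parts of the coefficients, we get \eqref{eq:cvm} from Theorem \ref{th:law}.

\begin{remark}
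The limit in \eqref{eq:cvm} has mean $(\sigma^2\lambda+\sigma^4/\lambda)/3$, which is smallest at $\lambda=\sigma$. In this sense the best window is $L\sim2|\delta|\sqrt N/\gamma$.
\end{remark}

\section{Appendix 1: Proofs}

\noindent{\bf Proof of Theorem \ref{th:main}}

\smallskip\noindent
We first compute the norm of a $2\times2$ Schur multiplier. Norms of this kind, including the value $2/\sqrt3$ at $\kappa=1$, are known \cite{ACN}.

\begin{lemma}\label{lem:schur}
If $\bb 0\preceq\bb P,\bb Q\preceq\bb I$ and $0\le\kappa\le1$, then
\[
\|\bb Y-\kappa\bb P\bb Y\bb Q\|\le(1-\kappa/4)^{-1/2}\|\bb Y\| .
\]
For $\bb P=\bb Q=\operatorname{diag}(0,1)$, equality holds for some $\bb Y=\bb Y_0$ of norm one.
\end{lemma}

\begin{proof}
The left side is convex in $\bb P$ and in $\bb Q$, so we may assume that both are orthogonal projectors. For unit vectors $x,y$, the number $y\T(\bb Y-\kappa\bb P\bb Y\bb Q)x$ is the trace inner product of $\bb Y$ with $yx\T-\kappa\bb Py(\bb Qx)\T$. This matrix has the same nonzero singular values as
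\[
\begin{pmatrix}\cos\phi\cos\psi&\cos\phi\sin\psi\\ \sin\phi\cos\psi&(1-\kappa)\sin\phi\sin\psi\end{pmatrix},
\]
where $\sin\phi=\|\bb Py\|$, $\sin\psi=\|\bb Qx\|$ and $\phi,\psi\in[0,\pi/2]$. Put $p=\sin\phi\sin\psi$. The squared nuclear norm of a $2\times2$ matrix is its squared Frobenius norm plus twice the modulus of its determinant. Here it equals
\[
1-\kappa(2-\kappa)p^2+2\kappa p\cos\phi\cos\psi\le1+2\kappa p-\kappa(4-\kappa)p^2\le\frac4{4-\kappa},
\]
because $\cos\phi\cos\psi\le1-p$. Equality holds when $\phi=\psi$ and $p=1/(4-\kappa)$. Both claims follow from the duality of the spectral and nuclear norms.
\end{proof}

1. \emph{Two identities.} Rescale so that $\|\bb M^{-1}\|=1$. Then $\bb M\succeq\bb I$ and $\bb 0\preceq\bb D\preceq\kappa\bb I$. By the minimax principle, the $d$th eigenvalue of $\bb A(\delta)$ is at least $1$ and the next one is at most $\kappa$. Hence $\mathbb U_0^\perp(\delta)$ is unique and meets $\mathbb U_0$ only at zero.

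As in \cite{Ste}, write $\mathbb U_0^\perp(\delta)$ as a graph $\{(x,\bb Xx)\}$. Then $t:=\|\bb X\|=\tan\theta$. Put $\bb T=\bb X\bb X\T$ and $\bb G=\bb I+\bb T$. The columns of $\binom{-\bb X\T}{\bb I}\bb G^{-1/2}$ form an orthonormal basis of the complementary invariant subspace. Let $\bb\Lambda$ be the matrix of $\bb A(\delta)$ in this basis, so that $\bb 0\preceq\bb\Lambda\preceq\kappa\bb I$. With $\bb\Gamma=\bb G^{-1/2}\bb\Lambda\bb G^{-1/2}\succeq\bb 0$, invariance means that
\[
\bb A(\delta)\binom{-\bb X\T}{\bb I}=\binom{-\bb X\T}{\bb I}\bb\Gamma\bb G .
\]
The first block row gives the first identity below. Substituting it in the second block row, $\bb D=\bb C\bb X\T+\bb\Gamma\bb G$, gives the other:
\begin{equation}\label{eq:CD}
\bb C=\bb X\bb M-\bb G\bb\Gamma\bb X,\qquad
\bb D=\bb X\bb M\bb X\T+\bb\Gamma-\bb T\bb\Gamma\bb T .
\end{equation}
If $t=0$, then $\bb C=\bb 0$ and \eqref{eq:main} is trivial. So assume that $t>0$.

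2. \emph{The upper bound.} Choose unit vectors with $\bb Xv=tu$ and $\bb X\T u=tv$. Put $w=v\T\bb M^{-1}v\in(0,1]$. The Cauchy--Schwarz inequality gives $v\T\bb Mv\ge1/w$, so \eqref{eq:CD} yields
\begin{equation}\label{eq:uu}
(1-t^4)\,u\T\bb\Gamma u=u\T\bb Du-t^2v\T\bb Mv\le\kappa-t^2/w .
\end{equation}
Also $0\le u\T\bb\Gamma u\le\kappa/(1+t^2)$. If $t\ge1$, the left side of \eqref{eq:uu} is at least $\kappa(1-t^2)$, which exceeds $\kappa-t^2$. Therefore $t<1$, and \eqref{eq:uu} gives $t^2\le\kappa w\le\kappa$.

Since $\|\bb T\|<1$, we can iterate the second identity in \eqref{eq:CD}:
\[
\bb\Gamma=\sum_{j\ge0}\bb T^j(\bb D-\bb X\bb M\bb X\T)\bb T^j\preceq(\kappa\bb I-\bb T)(\bb I-\bb T^2)^{-1}.
\]
Thus $\bb X\T\bb\Gamma\bb X\preceq p(\bb X\T\bb X)$, where $p(s)=s(\kappa-s)/(1-s^2)$. On $[0,t^2]$ we have $p(s)\le\kappa t^2/(1-t^4)$.

Write $\bb M^{-1}v=wv+y$ with $y\perp v$. From $\bb M^{-2}\preceq\bb M^{-1}$ we get $\|y\|^2\le w(1-w)$. As $v$ is an eigenvector of $\bb X\T\bb X$, the vector $x=\bb X\bb M^{-1}v$ satisfies
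\begin{equation}\label{eq:xx}
x\T\bb\Gamma x\le w^2p(t^2)+w(1-w)\frac{\kappa t^2}{1-t^4}=\frac{t^2w(\kappa-wt^2)}{1-t^4}.
\end{equation}
Now combine \eqref{eq:uu} and \eqref{eq:xx} by the Cauchy--Schwarz inequality for $\bb\Gamma$. Since
\[
(\kappa w-t^2)(\kappa-wt^2)=w(\kappa-t^2)^2-\kappa t^2(1-w)^2\le(\kappa-t^2)^2,
\]
we obtain $|u\T\bb\Gamma x|\le t(\kappa-t^2)/(1-t^4)$. The first identity in \eqref{eq:CD} then gives
\[
\tau\ge u\T\bb C\bb M^{-1}v=t-(1+t^2)\,u\T\bb\Gamma x\ge t-\frac{t(\kappa-t^2)}{1-t^2}=(1-\kappa)\frac t{1-t^2}.
\]
This is the upper bound, because $t/(1-t^2)=\frac12\tan2\theta\ge\tan\theta$.

3. \emph{The lower bound.} The matrix $\bb Y=\bb G^{-1/2}\bb X$ has norm $\sin\theta$, and $\|\bb G^{1/2}\|=1/\cos\theta$. By \eqref{eq:CD},
\[
\bb C\bb M^{-1}=\bb G^{1/2}(\bb Y-\bb\Lambda\bb Y\bb M^{-1}).
\]
Lemma \ref{lem:schur} with $\bb P=\bb\Lambda/\kappa$ and $\bb Q=\bb M^{-1}$ gives $\tau\le(1-\kappa/4)^{-1/2}\tan\theta$.

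4. \emph{Sharpness.} Since $\bb A(\delta)\succeq\bb 0$, we have $\bb C\bb M^{-2}\bb C\T\preceq\bb C\bb M^{-1}\bb C\T\preceq\bb D$. Hence $\tau^2\le\kappa$.

Any positive semidefinite matrix $\bb A'$ occurs as $\bb A(\delta)$ for a given square $\bb H$: take $\delta\bb E=(\bb A')^{1/2}-\bb H$. For $d=1$, the matrix $\left(\begin{smallmatrix}1&\tau\\ \tau&\kappa\end{smallmatrix}\right)$ has $\tan2\theta=2\tau/(1-\kappa)$.

For the lower bound take $d=2$, $L=4$, $0<\epsilon<1$ and
\[
\bb M=\operatorname{diag}(1/\epsilon,1),\qquad\bb D=\kappa\operatorname{diag}(\epsilon,1),\qquad\bb C=h(\bb Y_0\bb M-\bb D\bb Y_0).
\]
For small $h>0$ the block matrix is positive definite, and $\|\bb X\|=O(h)$ by step 2. Invariance of the graph means that $\bb X\bb M-\bb D\bb X=\bb C-\bb X\bb C\T\bb X$. The linear map on the left is invertible, so $\bb X=h\bb Y_0+O(h^3)$. Hence $\tau/\tan\theta\to\|\bb Y_0-\bb D\bb Y_0\bb M^{-1}\|$ as $h\to0$. By Lemma \ref{lem:schur}, this limit tends to $(1-\kappa/4)^{-1/2}$ as $\epsilon\to0$. \qed

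\medskip\noindent{\bf Proof of Corollary \ref{cor}}

\smallskip\noindent
Rescale so that $\mu_{\min}=1$, and let $\bb A_1$ be the restriction of $\bb A$ to $\mathbb U_0^\perp$. Then $\eta=\|\bb C\bb A_1^{-1}\|$, $\|\bb M-\bb A_1\|\le\beta$ and $\|\bb D\|\le\beta$. It follows that
\[
\|\bb M^{-1}\|\le\frac1{1-\beta},\quad \kappa\le\frac\beta{1-\beta}<1,\quad
\|\bb A_1\bb M^{-1}\|\le\frac1{1-\beta},\quad\|\bb M\bb A_1^{-1}\|\le1+\beta .
\]
Thus $\tau\le\eta/(1-\beta)$ and $\tau/(1-\kappa)\le\eta/(1-2\beta)$. Next, $\eta\le(1+\beta)\tau$ and $(1-\kappa/4)^{-1/2}\le1+\kappa/4\le1+\beta/2$. Since $(1+\beta)(1+\beta/2)\le1+2\beta$, \eqref{eq:new} follows from \eqref{eq:main}.

For sharpness let $0<\beta\le1/2$, $\bb A=\operatorname{diag}(1,0)$ and $\bb B(\delta)=\left(\begin{smallmatrix}-s&\eta\\ \eta&s\end{smallmatrix}\right)$, where $s=\sqrt{\beta^2-\eta^2}$. For small $\eta>0$ the sum is positive definite and $\tan2\theta=2\eta/(1-2s)$. Now let $\eta\to0$. \qed

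\medskip\noindent{\bf Preparation for Theorems \ref{th:order}--\ref{th:lil}}

\smallskip\noindent
Throughout, $\min(L,K)\to\infty$. Let $v_k=K^{-1/2}(z_k^j)_{0\le j<K}$, let $\bb U$ and $\bb V$ have columns $u_k$ and $v_k$, and put $\bb a=\operatorname{diag}(a_k)$. Then $\bb H=\sqrt{LK}\,\bb U\bb a\bb V\T$, and both $\bb U^*\bb U$ and $\bb V^*\bb V$ tend to $\bb I$. So $\mu_{\min}\asymp\|\bb A\|\asymp LK$. Lemma \ref{lem:mom} shows that $\beta\to0$ in probability, and that $\beta\to0$ a.s.\ if $L/N\to\alpha\in(0,1)$ or $L\asymp\sqrt N$. Since $\eta\le\beta$, \eqref{eq:new} gives
\[
\sin\theta=(1+o(1))\,\eta=(1+o(1))\,\|\bb P_0\bb B(\delta)\bb S_0\bb U\|
\]
in the same sense.

We have $\bb P_0\bb B(\delta)=\delta\bb P_0\bb E\bb H^*+\delta^2\bb P_0\bb E\bb E\T$. The factorization of $\bb H$ gives
\[
\bb S_0\bb U=(LK)^{-1}\bb U\big(|\bb a|^{-2}+o(1)\big),\qquad
\bb H^*\bb S_0\bb U=(LK)^{-1/2}\,\overline{\bb V}\big(\bb a^{-1}+o(1)\big).
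\]
Therefore
\begin{equation}\label{eq:red}
\sin\theta=\|\bb Y_1+\bb Y_2+\bb J\|+o(1)\big(\|\bb Y_1\|+\|\bb Y_2\|+\|\bb J\|\big),
\end{equation}
where the $k$th columns of $\bb Y_1$ and $\bb Y_2$ are, respectively,
\[
\frac{\delta\,\bb P_0\bb E\bar v_k}{a_k\sqrt{LK}}\qquad\text{and}\qquad
\frac{\delta^2\,\bb P_0(\bb E\bb E\T-K\bb R)u_k}{|a_k|^2LK}.
\]

To describe these columns, define contractions $\mathcal I_k:\mathbb L^2[0,1]\to\mathbb C^L$ by
\[
(\mathcal I_kg)_i=\sqrt L\,z_k^i\int_{i/L}^{(i+1)/L}g(t)\,dt .
\]
Note that $\mathcal I_k1=u_k$ is annihilated by $\bb P_0$. For finite $\mathcal R\subset\mathbb Z^2$ put
\[
S_k(n)=\sum_{m=0}^{n-1}\bar z_k^me_m,\qquad
\Phi_k[\mathcal R]=\sum_{(n,h)\in\mathcal R}z_k^h\big(e_ne_{n+h}-R(h)\big).
\]
Let $\mathcal R_i$ be the integer rectangle $[i,i+K)\times[-i,L-i)$. Multiplying out shows that the two columns equal $\bb P_0\mathcal I_kg_k$ and $\bb P_0\mathcal I_k\varphi_k$, where, with $i=\lfloor Lt\rfloor$,
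\begin{equation}\label{eq:gphi}
g_k(t)=\frac{\delta\,\big(S_k(i+K)-S_k(i)\big)}{a_kK},\qquad
\varphi_k(t)=\frac{\delta^2\,\Phi_k[\mathcal R_i]}{|a_k|^2LK}.
\end{equation}
We may replace $g_k$ by $g_k-g_k(0)$. Lemma \ref{lem:mom} then gives
\begin{equation}\label{eq:sizes}
\|\bb Y_1\|=O_P\big(\sqrt{\min(L,K)}/K\big),\qquad\|\bb Y_2\|=O_P\big(1/\sqrt{LK}\big).
\end{equation}

\begin{lemma}\label{lem:gram}
If $b=1$, then $\|\bb J\|\asymp L^{-3/2}$. For either value of $b$, let $F_k^{(N)}\to F_k$ in $\mathbb L^2[0,1]$, let $\bb Y$ have columns $\bb P_0\mathcal I_kF_k^{(N)}$, and let real numbers $s_N$ satisfy $\|s_N\bb J\|=O(1)$. Then
\[
(\bb Y+s_N\bb J)^*(\bb Y+s_N\bb J)=\operatorname{diag}(|F_k|_0^2)+s_N^2\bb J^*\bb J+o(1).
\]
\end{lemma}

\begin{proof}
For fixed $F,G$ we have $\langle\mathcal I_kF,\mathcal I_lG\rangle\to1_{k=l}\langle F,G\rangle$. For indicators of intervals this follows by summing a geometric progression, and the general case follows by density. Since $\bb P_0^\perp=\bb U(\bb U^*\bb U)^{-1}\bb U^*$, we get $\bb P_0\mathcal I_kF=\mathcal I_k(F-\int F)+o(1)$. Hence $\bb Y^*\bb Y\to\operatorname{diag}(|F_k|_0^2)$.

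Put $\rho_k(i)=\sum_{h>i}R(h)z_k^h$ for $i\ge0$. By Minkowski's inequality, $\|\rho_k\|_{\ell^2}\le\sum_{h\ge1}\sqrt h\,|R(h)|$, which is finite by the assumption on $c_j$. Direct summation gives
\begin{equation}\label{eq:bias}
\bb Ru_k=f_ku_k-L^{-1/2}w_k,\qquad(w_k)_i=z_k^i\big(\overline{\rho_k(i)}+\rho_k(L-1-i)\big).
\end{equation}
As $\rho_k\in\ell^2$, we have $\|w_k\|^2\to2\|\rho_k\|^2_{\ell^2}$ and $L^{-1/2}\sum_i|(w_k)_i|\to0$. The latter gives $\langle w_k,\mathcal I_lF\rangle\to0$ for bounded $F$, and hence for all $F\in\mathbb L^2$. In particular, $\bb P_0w_k=w_k+o(1)$.

The $k$th column of $\bb J$ is $-\delta^2|a_k|^{-2}L^{-3/2}\bb P_0w_k$. If $b=1$, then $\rho_k\ne0$, because $\rho_k(h-1)-\rho_k(h)=R(h)z_k^h$. So $\|\bb J\|\asymp L^{-3/2}$ and $s_N\bb Y^*\bb J\to\bb 0$. If $b=0$, then $\bb J=\bb 0$.
\end{proof}

By Skorokhod's representation theorem, Lemma \ref{lem:gram} also applies to random functions that converge jointly in distribution in $\mathbb L^2[0,1]$.

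\medskip\noindent{\bf Proof of Theorem \ref{th:law}}

\smallskip\noindent
1. By \eqref{eq:sizes} and Lemma \ref{lem:gram}, the remainder in \eqref{eq:red} is $o_P(r_N)$. Every subsequence has a further subsequence along which the bounded quantities
\begin{equation}\label{eq:three}
\frac{\sqrt{2L}}{Nr_N},\qquad\frac1{\sqrt{LN}\,r_N},\qquad\frac{\bb J^*\bb J}{r_N^2}
\end{equation}
converge, say to $s_1$, $s_2$ and $\bb Q$. Since $K\sim N$, Lemma \ref{lem:clt} shows that the functions $r_N^{-1}(g_k-g_k(0)+\varphi_k)$ converge jointly in distribution to $F_k=s_1\sigma_kW_k+s_2\sigma_k^2Z_k$. By Lemma \ref{lem:gram}, both variables in the statement converge in distribution to $\|\operatorname{diag}(|F_k|_0^2)+\bb Q\|$.

2. Here $\bb Y_2$ and $\bb J$ are $O_P(1/N)$. Lemma \ref{lem:asip}, Brownian scaling and \eqref{eq:gphi} give $\sqrt Ng_k\Rightarrow\sigma_k\nabla_\alpha W_k$ jointly in $k$. Apply Lemma \ref{lem:gram} with $s_N=0$, and then \eqref{eq:red}.

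3. Now $\bb Y_2$ and $\bb J$ are $o_P(K^{-1/2})$, and the $(k,l)$ entry of $K\bb Y_1^*\bb Y_1$ is
\[
\delta^2(\bar a_ka_l)^{-1}L^{-1}\,v_k\T\bb E\T\bb P_0\bb E\bar v_l .
\]
For a unit vector $u$, the coefficients of the linear form $u^*\bb E\bar v_l$ in the $e_n$ are the convolution of $\bar u$ and $\bar v_l$. Their $\ell^2$ norm is at most $\sqrt K$. By Lemma \ref{lem:mom}, $\E\|\bb P_0^\perp\bb E\bar v_l\|^2=O(K)=o(L)$, so $\bb P_0$ may be omitted.

The quadratic form $v_k\T\bb E\T\bb E\bar v_l$ in the $e_n$ has $O(NK)$ nonzero coefficients, each of modulus at most $1$. After division by $L$, its variance is $O(NK/L^2)\to0$. Its mean, divided by $L$, tends to $1_{k=l}f_k$, by \eqref{eq:bias} with $K$ in place of $L$. Thus $K\bb Y_1^*\bb Y_1\to\operatorname{diag}(\sigma_k^2)$ in probability, and \eqref{eq:red} finishes the proof. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:order}}

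\smallskip\noindent
1. It suffices to show that every subsequence has a further subsequence along which $r_N^{-1}\sin\theta$ converges in distribution to a finite, a.s.\ positive limit. We may assume that $L/N\to\alpha\in[0,1]$. For $\alpha=0$ we may also assume that the quantities \eqref{eq:three} converge. The proof of Theorem \ref{th:law} then provides the limit.

For $\alpha=1$ the limit is $\sigma>0$. For $0<\alpha<1$ it is a.s.\ positive, because a centered Gaussian element of $\mathbb L^2$ that is not identically zero is a.s.\ nonzero. For $\alpha=0$, the definition of $r_N$ and Lemma \ref{lem:gram} show that $s_1$, $s_2$ and $\bb Q$ do not all vanish. If $\bb Q\neq\bb 0$, positivity is clear. Otherwise the same Gaussian argument applies to an index $k$ with $\sigma_k>0$.

Finally, put $\lambda=L/\sqrt N$. If $L\le K$, then $r_N\asymp N^{-3/4}(\lambda^{1/2}+\lambda^{-1/2}+b\lambda^{-3/2})$. If $L>K$, then $r_N\ge N^{-1/2}$. This proves the claims about $N^{-3/4}$.

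2. Use the a.s.\ version of \eqref{eq:red}, together with Lemma \ref{lem:as} and the bound $\|\bb J\|=O(N^{-3/4})$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:lil}}

\smallskip\noindent
Put $\ell_N=\sqrt{2N\ln\ln N}$. Strassen's theorem \cite{Str} states that for a standard Brownian motion $B$ in $\mathbb R^n$, the sequence $B(N\cdot)/\ell_N$ is a.s.\ relatively compact in $C[0,1]$. Its cluster set consists of the absolutely continuous $w$ with $w(0)=0$ and $\int|w'|^2\le1$. Hence $W(N\cdot)/\ell_N$ is a.s.\ relatively compact. The cluster set of its $k$th coordinate is given by $w(0)=0$ and $\int|w'|^2\le1/\nu_k$, where $w$ is real if $\nu_k=1$ and complex if $\nu_k=2$.

By Lemma \ref{lem:asip}, $\max_{n\le N}|S_k(n)|=O(\ell_N)$ a.s. The entries of $\bb E\T u_k$ have moduli $L^{-1/2}|S_k(j+L)-S_k(j)|$, so $\|\bb E\T u_k\|=O(\ell_N)$. Also $\|\bb E\|=o(N)$ a.s., by Lemma \ref{lem:mom}. Therefore $\|\bb Y_2+\bb J\|=o(\ell_N/N)$, while $\|\bb J\|=O(N^{-3/2})$.

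Suppose that $W(N\cdot)/\ell_N\to(w_1,\dots,w_d)$ along a subsequence. Then $Ng_k/\ell_N\to\sigma_k\nabla_\alpha w_k$ uniformly. By Lemma \ref{lem:gram} and \eqref{eq:red},
\[
N\ell_N^{-1}\sin\theta\to\max_k\sigma_k|\nabla_\alpha w_k|_0
\]
along this subsequence. Maximizing over the cluster set gives the first claim, since complexification does not change the norm of a real operator between Hilbert spaces.

Let $\alpha\le1/2$ and $g=\nabla_\alpha w$. The intervals $[0,\alpha]$ and $[1-\alpha,1]$ do not overlap, so
\[
\int_0^1(g')^2\le\frac{2\alpha}{(1-\alpha)^2}\int_0^1(w')^2 .
\]
Expansion in cosines gives $|g|_0^2\le\pi^{-2}\int(g')^2$. Both inequalities become equalities when $w'(\alpha t+1-\alpha)=-w'(\alpha t)=\sin\pi t$ for $0<t<1$ and $w'=0$ elsewhere. This gives the value of $\chi(\alpha)$. \qed

\section{Appendix 2. Linear and quadratic sums of the noise}

The assumptions and notation are those of Section \ref{sec:hankel} and Appendix 1.

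\subsection{Moments and partial sums}

\begin{lemma}\label{lem:mom}
There is a constant $C$ such that, for finitely supported complex coefficients,
\[
\E\Big|\sum y_ne_n\Big|^2\le C\sum|y_n|^2,\qquad
\E\Big|\sum y_{nm}\big(e_ne_m-R(n-m)\big)\Big|^2\le C\sum|y_{nm}|^2 .
\]
If $\min(L,K)\to\infty$, then $\|\bb E\|^2/(LK)\to0$ in probability. The convergence is a.s.\ if $L/N\to\alpha\in(0,1)$ or $L\asymp\sqrt N$.
\end{lemma}

\begin{proof}
For $e_n=\varepsilon_n$, both inequalities follow from the orthogonality of the variables $\varepsilon_n$, $n\in\mathbb Z$, and of the variables $\varepsilon_n\varepsilon_m-1_{n=m}$, $n\le m$. The general case follows by Minkowski's inequality, since $\sum|c_j|<\infty$.

Each entry of $\bb E\bb E\T-K\bb R$ thus has variance $O(K)$, and $\|\bb R\|\le\sum_h|R(h)|$. Passing to the Frobenius norm, we get $\E\|\bb E\|^2/(LK)=O(L^{-1}+K^{-1/2})$.

For the last claim let $2^{m-1}<N\le2^m$. All the matrices $\bb E$ with such $N$ are submatrices of one $L_m\times2^m$ trajectory matrix, where $L_m\asymp L$ and $2^m\asymp K$. For that matrix the expectation above is $O(2^{-m/2})$. This is summable in $m$.
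\end{proof}

Let $T_k(0)=0$ and $T_k(n+1)-T_k(n)=\bar z_k^n\varepsilon_n$ for $n\in\mathbb Z$. We use the Beveridge--Nelson decomposition, as in Phillips and Solo \cite{PS}:
\begin{equation}\label{eq:BN}
\begin{gathered}
S_k(n)=\hat c(z_k)T_k(n)+\Delta_k(n)-\Delta_k(0),\\
\Delta_k(n)=\sum_jc_jz_k^j\big(T_k(n+j)-T_k(n)\big).
\end{gathered}
\end{equation}
It follows from $\sum_{m=0}^{n-1}\bar z_k^m\varepsilon_{m+j}=z_k^j(T_k(n+j)-T_k(j))$. The variables $|\Delta_k(n)|$ are identically distributed. Their fourth moment is finite, because $\E|T_k(j)|^4=O(j^2)$ and $\sum|j|^{1/2}|c_j|<\infty$. By the Borel--Cantelli lemma, a.s.
\begin{equation}\label{eq:small}
|\varepsilon_n|+|\Delta_k(n)|=o(n^{1/4}).
\end{equation}

\begin{lemma}\label{lem:asip}
On a suitable probability space, $\delta a_k^{-1}S_k(n)=\sigma_kW_k(n)+o(\sqrt n)$ a.s.\ for all $k$.
\end{lemma}

\begin{proof}
We use the following special case of Eberlein's theorem \cite[Theorem 1]{Ebe}. Let independent centered vectors in $\mathbb R^d$ have bounded fourth moments. Suppose that the sum of any $n$ consecutive vectors has covariance $n\bb\Sigma+O(1)$, uniformly in the starting index. Then, on a suitable probability space, their partial sums differ a.s.\ by $o(\sqrt n)$ from a Brownian motion with covariance $\bb\Sigma$.

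Apply this to the real coordinates of $(\bar z_k^n\varepsilon_n)_k$, taking one index from each conjugate pair. The covariance condition holds because the sums $\sum_n(\bar z_kz_l)^n$ are bounded for $k\ne l$. We obtain $T_k(n)=W_k(n)+o(\sqrt n)$.

The law of $W$ does not change when the $W_k$ are multiplied by unimodular constants that are conjugate for $k$ and $k^*$. Since $|\delta\hat c(z_k)/a_k|=\sigma_k$, the claim follows from \eqref{eq:BN} and \eqref{eq:small}.
\end{proof}

\subsection{Short windows}

\begin{lemma}\label{lem:clt}
If $L\to\infty$ and $L/N\to0$, then, jointly for all $k$ and in $\mathbb L^2[0,1]$,
\[
\frac K{\sqrt{2L}}\,\big(g_k-g_k(0)\big)\Rightarrow\sigma_kW_k,\qquad\sqrt{LK}\,\varphi_k\Rightarrow\sigma_k^2Z_k .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mom}, each process $F$ on the left satisfies $\E|F(t)-F(s)|^2=O(|t-s|+1/L)$. The limit processes satisfy the same bound. Approximation by step functions on a fixed grid therefore reduces the claim to the convergence of finite-dimensional distributions. Below, $i=\lfloor Lt\rfloor$ and error terms are measured in the root mean square. All the sums for $k^*$ are conjugate to those for $k$, so their Hermitian covariances determine all covariances.

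\emph{The linear part.} By \eqref{eq:BN},
\[
K\big(g_k(t)-g_k(0)\big)=\frac{\delta\hat c(z_k)}{a_k}\sum_{m=0}^{i-1}\big(\bar z_k^{K+m}\varepsilon_{K+m}-\bar z_k^m\varepsilon_m\big)+O(1).
\]
After division by $\sqrt{2L}$, the Hermitian covariances tend to $1_{k=l}\sigma_k^2\min(s,t)$. Lyapunov's theorem gives the first limit. The main terms involve only those $\varepsilon_m$ with $m<L$ or $m\ge K$.

\emph{The quadratic part.} Define $\Phi_k^0$ like $\Phi_k$, with $\varepsilon$ in place of $e$ and $1_{h=0}$ in place of $R(h)$. Then
\[
\Phi_k[\mathcal R_i]=\sum_{j,j'}c_jc_{j'}z_k^{j-j'}\,\Phi_k^0\big[\mathcal R_i+(j,j'-j)\big].
\]
By Lemma \ref{lem:mom}, shifting $\mathcal R_i$ changes $\Phi_k^0$ by $O(\sqrt{LK})$ uniformly in the shift, and by $o(\sqrt{LK})$ for a fixed shift. Dominated convergence gives $\Phi_k[\mathcal R_i]=f_k\Phi_k^0[\mathcal R_i]+o(\sqrt{LK})$.

For $1\le h<L$ put
\[
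\psi_h=\sum_{n=2L}^{K-1}\varepsilon_n\varepsilon_{n-h},\qquad\Psi_k(i)=\sum_{h=1}^iz_k^h\psi_h .
\]
In $\Phi_k^0[\mathcal R_i]$, the terms with $h=0$ contribute $O(\sqrt K)$. For every other $h$, the sum over $n$ differs from $\psi_{|h|}$ by $2L$ terms. These $O(L^2)$ terms together contribute $O(L)$, by Lemma \ref{lem:mom}. Consequently,
\[
\Phi_k[\mathcal R_i]=f_k\big(\overline{\Psi_k(i)}+\Psi_k(L-1-i)\big)+o(\sqrt{LK}).
\]
The $\psi_h$ involve only those $\varepsilon_m$ with $L<m<K$. So they are independent of the main terms of the linear part. It remains to show that the finite-dimensional distributions of $\Psi_k(\lfloor Lt\rfloor)/\sqrt{LK}$ converge to those of $\widetilde W_k(t)$, jointly in $k$.

A real linear combination of finitely many real and imaginary parts of these variables has the form
\[
K^{-1/2}\sum_{n=2L}^{K-1}\varepsilon_n\zeta_n,\qquad\zeta_n=L^{-1/2}\sum_{h=1}^{L-1}y_h\varepsilon_{n-h},
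\]
with uniformly bounded real $y_h$. Summing geometric progressions shows that $\E\zeta_n^2=L^{-1}\sum y_h^2$ tends to the variance of the same combination of the $\widetilde W_k$. The $\zeta_n$ are $L$-dependent and have bounded fourth moments. Hence $K^{-1}\sum_n\zeta_n^2$ has variance $O(L/K)\to0$.

The summands $K^{-1/2}\varepsilon_n\zeta_n$ are martingale differences. We have shown that the sum of their conditional variances converges in probability to the required constant. The sum of their fourth moments is $O(1/K)$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, these two facts give the required normal limit.
\end{proof}

\begin{lemma}\label{lem:as}
If $L\asymp\sqrt N$, then a.s.
\[
\sup_t|\varphi_k(t)|=O(N^{-3/4}\ln^3N),\qquad\sup_t|g_k(t)-g_k(0)|=O(N^{-3/4}\ln N).
\]
\end{lemma}

\begin{proof}
Let $2^{m-1}<N\le2^m$, and let $L_m=O(2^{m/2})$ be a power of two that exceeds all the corresponding $L$. Every $\mathcal R_i$ lies in the box $[0,2^m)\times[-L_m,L_m)$.

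We use the Rademacher--Menshov argument. Each rectangle in the box is a disjoint union of $O(m^2)$ dyadic rectangles, and the dyadic rectangles form $O(m^2)$ partitions of the box. The Cauchy--Schwarz inequality and Lemma \ref{lem:mom} give
\[
\E\max_{\mathcal R}|\Phi_k[\mathcal R]|^2=O(m^42^mL_m),
\]
where the maximum is over all rectangles in the box. By the Borel--Cantelli lemma, $\max_{\mathcal R}|\Phi_k[\mathcal R]|=O(m^32^{3m/4})$ a.s. Since $LK\asymp2^{3m/2}$, the first bound follows from \eqref{eq:gphi}.

By \eqref{eq:gphi}, \eqref{eq:BN} and \eqref{eq:small}, the second bound holds if a.s.\ all increments of $T_k$ over subintervals of $[0,2^m]$ of length at most $L_m$ are $O(m2^{m/4})$. By \eqref{eq:small}, for large $m$ these increments are unchanged when the $\varepsilon_n$ are truncated at level $2^{m/4}$. Each truncated variable has mean $O(2^{-3m/4})$, so centering changes an increment by $o(1)$.

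Bernstein's inequality shows that a centered truncated increment exceeds $Am2^{m/4}$ in modulus with probability at most $4e^{-cAm}$. Here $c>0$ does not depend on $A\ge1$ or on $m$. There are $O(4^m)$ intervals, so for large $A$ the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACN} J.~R.~Angelos, C.~C.~Cowen and S.~K.~Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, \emph{Linear Algebra Appl.} 170 (1992), 117--135.

\bibitem{CZ} T.~T.~Cai and A.~Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, \emph{Ann. Statist.} 46 (2018), 60--89.

\bibitem{DK} C.~Davis and W.~M.~Kahan, The rotation of eigenvectors by a perturbation. III, \emph{SIAM J. Numer. Anal.} 7 (1970), 1--46.

\bibitem{DELZ} Z.~Ding, E.~N.~Epperly, L.~Lin and R.~Zhang, The ESPRIT algorithm under high noise: optimal error scaling and noisy super-resolution, arXiv:2404.03885.

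\bibitem{Ebe} E.~Eberlein, On strong invariance principles under dependence assumptions, \emph{Ann. Probab.} 14 (1986), 260--270.

\bibitem{Fan} A.~Fannjiang, Compressive spectral estimation with single-snapshot ESPRIT: stability and resolution, arXiv:1607.01827.

\bibitem{Gol} N.~Golyandina, On the choice of parameters in Singular Spectrum Analysis and related subspace-based methods, \emph{Stat. Interface} 3 (2010), 259--279.

\bibitem{GNZ} N.~Golyandina, V.~Nekrutkin and A.~Zhigljavsky, \emph{Analysis of Time Series Structure: SSA and Related Techniques}, Chapman \& Hall/CRC, 2001.

\bibitem{GKMV} L.~Grubi\v si\'c, V.~Kostrykin, K.~A.~Makarov and K.~Veseli\'c, The $\tan2\Theta$ theorem for indefinite quadratic forms, arXiv:1006.3190.

\bibitem{HH} P.~Hall and C.~C.~Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{Li} R.-C.~Li, Relative perturbation theory: II. Eigenspace and singular subspace variations, \emph{SIAM J. Matrix Anal. Appl.} 20 (1998), 471--492.

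\bibitem{MS} A.~K.~Motovilov and A.~V.~Selin, Some sharp norm estimates in the subspace perturbation problem, \emph{Integral Equations Operator Theory} 56 (2006), 511--542.

\bibitem{Nek} V.~Nekrutkin, Perturbation expansions of signal subspaces for long signals, \emph{Stat. Interface} 3 (2010), 297--319; arXiv:1001.1051.

\bibitem{PS} P.~C.~B.~Phillips and V.~Solo, Asymptotics for linear processes, \emph{Ann. Statist.} 20 (1992), 971--1001.

\bibitem{Ste} G.~W.~Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems, \emph{SIAM Rev.} 15 (1973), 727--764.

\bibitem{SS} P.~Stoica and T.~S\"oderstr\"om, Statistical analysis of MUSIC and subspace rotation estimates of sinusoidal frequencies, \emph{IEEE Trans. Signal Process.} 39 (1991), 1836--1847.

\bibitem{Str} V.~Strassen, An invariance principle for the law of the iterated logarithm, \emph{Z. Wahrsch. Verw. Gebiete} 3 (1964), 211--226.

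\bibitem{Wahl} M.~Wahl, On the perturbation series for eigenvalues and eigenprojections, arXiv:1910.08460.

\bibitem{Wed} P.-\AA.~Wedin, Perturbation bounds in connection with singular value decomposition, \emph{BIT} 12 (1972), 99--111.

\end{thebibliography}

\end{document}
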